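# Polarization and a Mean-Gap Law in Fully-Connected Age-Based Gossiping with Unequal Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fully-connected gossip network of $n$ nodes fed by a reliable and an unreliable source, in which each node has its own gap, the number of versions it will give up to hold a reliable packet. The unreliable source transmits at rate $n^{\alpha+o(1)}$, $0<\alpha<1$, and the other rates are fixed. Measured in units of the version age under the reliable source alone, the gaps are bounded, and their empirical distribution converges to that of a random variable $g$. We determine the large-network limit of the steady state in three regimes. For $\alpha<\mathbb E[\min\{g,1\}]$ almost all nodes hold reliable packets, and for $\alpha>\mathbb E[g]$ almost all hold unreliable packets. Strictly in between, the network polarizes into two groups whose ages we compute, a regime that does not exist with a common gap. For every $\alpha\ne\mathbb E[g]$, the average cost (version age, plus the node's gap if its packet is unreliable) converges in the same units to $\min\{1,1-\alpha+\mathbb E[g]\}$, and so depends on the gaps only through their mean. We also give an example in which raising every gap improves both reliability and freshness.

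## I. Introduction

We consider $n$ nodes, $\mathcal N=\{1,\ldots,n\}$, that follow an event ($E$) through a reliable source ($R$) and an unreliable source ($U$), in the model of Kaswan and Ulukus [1]. Each node stores one packet and gossips it to the others. The version age $X_i(t)$ is the number of versions by which the packet at node $i$ lags the event. The status $S_i(t)$ is $1$ if that packet came from $U$, and $0$ otherwise.

In [1], all nodes give up the same number $G$ of versions for reliability. This number expresses a preference, and nodes running different applications need not share it. We therefore give node $i$ its own integer gap $G_i\ge0$. When a packet arrives, the node compares it with the stored packet as follows:

- If the two packets come from the same source, it keeps the fresher one.
- Otherwise, it keeps the reliable one, unless that packet is more than $G_i$ versions older than the unreliable one.

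This rule selects the packet with the smaller cost $C_i=X_i+G_iS_i$, with ties going to the reliable packet. Let $s_i$, $x_i$ and $c_i$ be the long-term expectations of $S_i$, $X_i$ and $C_i$. We study the averages

$$F=\frac1n\sum_i s_i,\qquad x=\frac1n\sum_i x_i,\qquad c=\frac1n\sum_i c_i. \tag{1}$$

A node forwards only what it keeps, so its preference limits what other nodes can obtain. We ask whose preference prevails when the nodes disagree, and whether the network can split between the two sources.

The common-gap model was analyzed in [2] for $G\in\{0,1\}$ and in [1] for all $G$. The latter proves that $F$ decreases and $x$ increases with $G$. Both works extend the set recursion of Yates [3] by tracking the best packet in a set of nodes. With unequal gaps, a set has no best packet, since its members rank packets differently. The first-passage representation of version age [4] also rests on a common ranking. Other work on information quality in timely gossip treats mutation and degradation [5], [6], accuracy [7] and strategic senders [8]. Skeptical and gullible populations appear in models of a single hoax, such as [9]. To our knowledge, the gap protocol has not been analyzed with unequal gaps.

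We let the unreliable source be polynomially faster than the reliable one, as when it represents many cheap sensors, so that the choice of source affects the leading term of the age. As in population genetics [10], [11], we follow the number of copies of a packet on a logarithmic scale. Our main test function is a harmonic sum, which is classical for spreading on complete graphs [12]. The difficulty here is that the growth rate of each packet type depends on the unknown steady-state age of the other type. We resolve this with two-sided bounds and an identity that relates the two growth exponents.

Section II states the model and the scaling assumptions. In Section III we prove the growth bounds and deduce the three regimes (Theorem 1). We then show that, except at one critical value of $\alpha$, the average cost agrees to leading order with that of a network in which every node uses the mean gap (Theorem 2). Of the two monotonicity results in [1], the one for $F$ survives (Proposition 1) and the one for $x$ fails (Corollary 1). Section IV evaluates the limits in an example.

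## II. System Model and Markov Characterization

The version $V(t)$ of the event increases by one at rate $\lambda_E$. Source $\sigma\in\{R,U\}$ sends the current version to each node at rate $\lambda_\sigma/n$. Each node sends its packet to each other node at rate $\lambda/(n-1)$. All these Poisson processes are independent. Put

$$\ell=\frac{\lambda_E}{\lambda}\ln n,\qquad g_i=\frac{G_i}{\ell}. \tag{2}$$

To leading order, $\ell$ is the version age when only the reliable source is present (see [3] and the end of Section III). All asymptotic statements refer to $n\to\infty$ under the following assumptions:

- **(A1)** The rates $\lambda,\lambda_E,\lambda_R>0$ are fixed, and $\lambda_U=n^{\alpha+o(1)}$ with $0<\alpha<1$.
- **(A2)** There is a constant $K$ such that $g_i\le K$ for all $i$ and $n$. The empirical distribution of $g_1,\ldots,g_n$ converges weakly to the distribution of a random variable $g$.

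A packet is a pair $(\sigma,v)$ of a type and a version. Node $i$ ranks $(R,v)$ by the number $v$ and $(U,v)$ by $v-G_i-\frac12$, and keeps the higher-ranked packet. We say that a packet is *offered* to a node when it arrives there, whether or not it is accepted. A node thus holds the highest-ranked packet ever offered to it.

Let $Y_i^\sigma(t)$ be the current version age of the freshest type-$\sigma$ packet offered to node $i$ by time $t$. The nodes do not store these variables, but

$$S_i=\mathbb 1_{\{Y_i^R>Y_i^U+G_i\}},\qquad C_i=\min\{Y_i^R,\;Y_i^U+G_i\}. \tag{3}$$

The vector $(Y_i^\sigma)_{i,\sigma}$ is a Markov chain with the following transitions:

- An event update adds one to every coordinate.
- A transmission from source $\sigma$ to node $j$ sets $Y_j^\sigma$ to $0$.
- A transmission from node $i$ to node $j$ replaces $Y_j^\sigma$ by $\min\{Y_i^\sigma,Y_j^\sigma\}$, where $\sigma$ is the type held by $i$.

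If both sources contact every node during a unit interval without event updates, the chain reaches the zero state. By Doeblin's condition, it converges to a unique stationary distribution. Expectations converge too, since $Y_i^\sigma$ is at most the number of event updates since source $\sigma$ last contacted $i$. Unless stated otherwise, we run the chain in stationarity and label versions so that $V(0)=0$.

Rescaling time, we take $\lambda=1$ and write $L=\ln n$, so that $\ell=\lambda_EL$. We write $o_P(L)$ for a random quantity whose ratio to $L$ tends to $0$ in probability. For fixed $a,\varepsilon>0$, Doob's inequality shows that the event

$$D=\{|V(t)-\lambda_Et|\le\varepsilon\ell\ \text{ for all }0\le t\le aL\} \tag{4}$$

has probability $1-o(1)$.

To treat the two types together, let $\bar\sigma$ denote the type other than $\sigma$. Put $g_i^R=g_i$ and $g_i^U=-g_i$, and define $g^R$ and $g^U$ likewise. Then node $i$ ranks

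$$(\sigma,v)\text{ above }(\bar\sigma,w)\text{ if }w-v<g_i^\sigma\ell,\quad\text{and below it if }w-v>g_i^\sigma\ell. \tag{5}$$

Let $\theta_R=1$ and $\theta_U=1-\alpha$, so that $\lambda_\sigma=n^{1-\theta_\sigma+o(1)}$.

We do not yet know that the ages concentrate, so we define lower and upper limits in probability,

$$\begin{aligned}a_\sigma^-&=\sup\{a\ge0:\max_i\mathbb P(Y_i^\sigma<a\ell)\to0\},\\ a_\sigma^+&=\inf\{a\ge0:\max_i\mathbb P(Y_i^\sigma>a\ell)\to0\},\end{aligned} \tag{6}$$

with $\inf\varnothing=\infty$. They satisfy $0\le a_\sigma^-\le a_\sigma^+\le\infty$.

## III. Reliability and Version Age with Unequal Gaps

We begin with a comparison that holds for every $n$ and all rates.

**Proposition 1.** *Every $s_i$, and hence $F$, is a non-increasing function of every gap $G_j$.*

**Proof:** Let $G_j\le\tilde G_j$ for all $j$. Run the two chains from the same state with the same Poisson processes. We claim that $\tilde Y_i^R\le Y_i^R$ and $\tilde Y_i^U\ge Y_i^U$ for all $i$ at all times. By (3), these inequalities imply $\tilde S_i\le S_i$.

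Event updates and source transmissions preserve the inequalities. So does a transmission from $i$ to $j$ when $\tilde S_i=S_i$, because the minimum is monotone. In the remaining case, $\tilde S_i=0$ and $S_i=1$, the transmission can only decrease $\tilde Y_j^R$ and $Y_j^U$, which again preserves them. ∎

Next, for $a\in[0,\infty]$ and $b\in(-\infty,\infty]$, define

$$\Phi_\sigma(a,b)=\mathbb E\big[\min\{a,(b+g^\sigma)^+\}\big]=\int_0^a\mathbb P(b+g^\sigma>\tau)\,d\tau. \tag{7}$$

Informally, suppose that the nodes see the other source at age $b\ell$. A type-$\sigma$ packet of age $\tau\ell$ is then acceptable to a fraction $\mathbb P(b+g^\sigma>\tau)$ of them. By age $a\ell$, its copies have multiplied by $n^{\Phi_\sigma(a,b)}$, while a factor $n^{\theta_\sigma}$ is needed to fill the network. The next two propositions make this precise.

**Proposition 2.** *If $0<a<\infty$ and $\Phi_\sigma(a,a_{\bar\sigma}^+)<\theta_\sigma$, then $a_\sigma^-\ge a$.*

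**Proof:** Let $T=aL$ and $b=a_{\bar\sigma}^++\varepsilon$, which may be infinite. Take $\varepsilon\in(0,a)$ small enough that $\Phi_\sigma(a,b+2\varepsilon)<\theta_\sigma-2\varepsilon$. Let $\beta(t)$ be the fraction of nodes with $Y_i^{\bar\sigma}(t)>b\ell$. By stationarity, (6) and Markov's inequality, $\int_0^T\beta\,dt=o_P(L)$.

For $v\ge1$, let $t_v$ be the time at which $V$ reaches $v$, and let $Z_v(t)$ be the number of nodes holding $(\sigma,v)$. For $t\ge t_v$, let $(n-1)q_v(t)$ be the number of nodes that rank $(\sigma,v)$ strictly above their current packet. Put $q_v=0$ before $t_v$, and $A_v(t)=\int_0^tq_v$.

We first bound $A_v$. Suppose that $D$ holds and that node $i$ is counted in $q_v(t)$ but not in $\beta(t)$, where $t\le T$. This node has been offered a packet $(\bar\sigma,w)$ with $w\ge V(t)-b\ell$, and it ranks $(\sigma,v)$ above that packet. By (5),

$$g_i^\sigma\ell\ge V(t)-v-b\ell\ge\lambda_E(t-t_v)-(b+2\varepsilon)\ell.$$

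Such times $t$ therefore occupy a length of at most $L\min\{a,(b+2\varepsilon+g_i^\sigma)^+\}$. This bound is trivially true for $b=\infty$ as well. Summing over $i$ and using (A2), we obtain on $D$

$$\max_vA_v(T)\le L\,\Phi_\sigma(a,b+2\varepsilon)+o(L)+2\int_0^T\beta\,dt.$$

Hence, with probability $1-o(1)$,

$$\max_v A_v(T)\le(\theta_\sigma-\varepsilon)L. \tag{8}$$

The process $Z_v$ starts at $0$ and increases by one at rate at most $\lambda_\sigma+q_vZ_v$. Dynkin's formula for the test function $Z_ve^{-A_v}$ gives

$$\mathbb E\big[Z_v(t)e^{-A_v(t)}\big]\le\lambda_\sigma t. \tag{9}$$

A given node is offered $(\sigma,v)$ at rate at most $(\lambda_\sigma+Z_v)/(n-1)$. By (9), the expected number of such offers at times $t\le T$ with $A_v(t)\le(\theta_\sigma-\varepsilon)L$ is at most

$$\frac{\lambda_\sigma T+\lambda_\sigma T^2n^{\theta_\sigma-\varepsilon}}{n-1}=n^{-\varepsilon+o(1)}.$$

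On $D$, only the $O(L)$ versions $1\le v\le(a+\varepsilon)\ell$ appear by time $T$. A union bound and (8) show that, with probability $1-o(1)$ uniformly in $i$, node $i$ is offered no type-$\sigma$ packet of positive version by time $T$. On $D$, this gives $Y_i^\sigma(T)\ge V(T)\ge(a-\varepsilon)\ell$. Thus $a_\sigma^-\ge a-\varepsilon$ for all small $\varepsilon$. ∎

For the converse, we must account for holders that abandon a packet as it ages. We follow the packet through a decreasing sequence of sets of nodes that still prefer it.

**Proposition 3.** *If $0<a<\infty$ and $\Phi_\sigma(a,a_{\bar\sigma}^-)>\theta_\sigma$, then $a_\sigma^+\le a$.*

**Proof:** Let $T=aL$. Call a packet *marked* if it has type $\sigma$ and version at least $0$. Let $Z(t)$ be the number of nodes holding a marked packet, and let $Z_B(t)$ be the number of those in a set $B\subseteq\mathcal N$. Put $J=\int_0^TZ(t)/n\,dt$.

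Until node $i$ has been offered a marked packet, it receives one at rate at least $Z/n$. The indicator that it has not yet been offered one, multiplied by $\exp(\int_0^tZ/n)$, is therefore a supermartingale. Consequently,

$$\mathbb P\big(Y_i^\sigma(T)>V(T),\ J>\sqrt L\big)\le e^{-\sqrt L}. \tag{10}$$

Since $V(T)/\ell\to a$ in probability, it suffices to prove that $\mathbb P(J\le\sqrt L)\to0$.

*The test function:* Let $\kappa=\lambda_\sigma(n-1)/n$. A node without a marked packet is offered one at rate $(\kappa+Z)/(n-1)$. Define

$$f(z)=\sum_{j=0}^{z-1}\frac1{\kappa+j}.$$

Fix a constant $\gamma$ with $\gamma\ge\max\{1,1/\kappa\}$ for all large $n$. Then $z/(\kappa+z-1)\le\gamma$ for $z\ge1$. Moreover, for $z\le z'$,

$$f(z')-f(z)\le\gamma+\ln\frac{\kappa+z'}{\kappa+z},\qquad\text{so that}\qquad f(n)\le(\theta_\sigma+o(1))L. \tag{11}$$

The process $Z_B$ moves by steps of $\pm1$. Let $\nu_B^+$ be its upward rate divided by $\kappa+Z_B$. Let $\nu_B^-$ be its downward rate divided by $\kappa+Z_B-1$, with $\nu_B^-=0$ when $Z_B=0$. By Dynkin's formula,

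$$M_B(t)=f(Z_B(t))-f(Z_B(0))-\int_0^t(\nu_B^+-\nu_B^-) \tag{12}$$

is a martingale. For large $n$, each node receives packets at total rate at most $2$, so $\nu_B^-\le2\gamma$. Taking expectations in (12) gives

$$\mathbb E\int_0^T\nu_B^+\,dt\le f(n)+2\gamma T=O(L). \tag{13}$$

The jumps of $f(Z_B)$ have size at most $\gamma$, so $\mathbb E[M_B(T)^2]\le\gamma\,\mathbb E\int_0^T(\nu_B^++\nu_B^-)\,dt=O(L)$. By Doob's inequality, $\sup_{t\le T}|M_B(t)|=o_P(L)$ for every deterministic choice of $B$.

*Growth within one set:* Choose a finite $b<a_{\bar\sigma}^-$, possibly negative, and $\varepsilon>0$ such that $\Phi_\sigma(a,b-\varepsilon)>\theta_\sigma$. Approximating (7) by lower Riemann sums, we find $0=\tau_0<\cdots<\tau_m\le a$ and $0<\delta<\min_k(\tau_k-\tau_{k-1})$ such that

$$\sum_{k=1}^m\pi_k(\tau_k-\tau_{k-1}-\delta)>\theta_\sigma,\qquad\pi_k=\mathbb P(b-\varepsilon+g^\sigma>\tau_k)>0. \tag{14}$$

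None of these constants depends on $n$. Let $B_k=\{i:b-\varepsilon+g_i^\sigma>\tau_k\}$. By (A2), $\liminf|B_k|/n\ge\pi_k$.

Call a type-$\bar\sigma$ packet *young* while its version age is less than $b\ell$. In this proof, let $\beta(t)$ be the fraction of nodes with $Y_i^{\bar\sigma}(t)<b\ell$. These include all holders of young packets. By stationarity and (6), $\int_0^T\beta\,dt=o_P(L)$.

Suppose that $D$ holds, $t\le\tau_kL$ and $i\in B_k$. A type-$\bar\sigma$ packet that is not young has version

$$w\le V(t)-b\ell\le(\tau_k+\varepsilon-b)\ell<g_i^\sigma\ell.$$

By (5), node $i$ ranks every marked packet above it. The node also ranks marked packets above unmarked packets of type $\sigma$. It therefore accepts a marked packet unless it already holds a marked or a young packet. Likewise, it ceases to hold a marked packet only by accepting a young one. Hence

$$\nu_{B_k}^+\ge Q_k\Big(\frac{|B_k|}n-\frac Zn-\beta\Big)^+,\qquad\nu_{B_k}^-\le\gamma\Big(2\beta+\frac{\lambda_{\bar\sigma}}n\Big), \tag{15}$$

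where $Q_k=(\kappa+Z)/(\kappa+Z_{B_k})\ge1$.

Let $W=D\cap\{J\le\sqrt L\}$. On $W$, (12) and (15) give

$$f(Z_{B_k}(t'))-f(Z_{B_k}(t))\ge\pi_k(t'-t)-o_P(L) \tag{16}$$

for all $0\le t\le t'\le\tau_kL$, with an error term that does not depend on $t$ or $t'$.

*Passing to the next set:* Fix $1\le k<m$ and let $I_k=[(\tau_k-\delta)L,\tau_kL]$. On $W$, apart from an event of probability $o(1)$, we have

$$\frac{|B_{k+1}|}n-\frac Zn-\beta\ge\frac{\pi_{k+1}}2$$

on at least half of $I_k$. If also $Q_{k+1}>L$ throughout $I_k$, then (15) gives $\int_0^T\nu_{B_{k+1}}^+\,dt\ge\delta\pi_{k+1}L^2/4$. By (13), this has probability $O(1/L)$.

Thus on $W$, apart from an event of probability $o(1)$, each $I_k$ contains a time $t_k$ with $Q_{k+1}(t_k)\le L$. By (11) and $Z\ge Z_{B_k}$,

$$f(Z_{B_{k+1}}(t_k))\ge f(Z_{B_k}(t_k))-\gamma-\ln L. \tag{17}$$

Put $t_0=0$ and $t_m=\tau_mL$. Apply (16) to $B_k$ on $[t_{k-1},t_k]$ for each $k$, and join the resulting inequalities by (17). This yields

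$$f(n)\ge f(Z_{B_m}(t_m))\ge L\sum_{k=1}^m\pi_k(\tau_k-\tau_{k-1}-\delta)-o_P(L).$$

By (11) and (14), this inequality has probability $o(1)$. Hence $\mathbb P(W)\to0$, and so $\mathbb P(J\le\sqrt L)\to0$. ∎

The same test function lets us pass from convergence in probability to convergence of expectations.

**Proposition 4.** *The stationary variables $C_i/\ell$ are uniformly integrable over all $i$ and all large $n$.*

**Proof:** Start the chain from an arbitrary state, with $V(0)=0$. Use (12) with $\sigma=R$ and $B=\mathcal N$. Let $Z'(t)$ be the number of nodes holding a packet of version at least $0$, of either type, and put $J'=\int_0^{3L}Z'/n\,dt$.

A node holding a negative version accepts any marked packet. A node ceases to hold a marked packet only by accepting an unreliable packet of positive version. Therefore

$$\nu_{\mathcal N}^+\ge1-\frac{Z'}n,\qquad\nu_{\mathcal N}^-\le\gamma\Big(\frac{2Z'}n+\frac{\lambda_U}n\Big).$$

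Taking expectations in (12) gives $(1+o(1))L\ge3L-(1+2\gamma)\mathbb E[J']$. Since $J'\le3L$, it follows that $\mathbb P(J'>\sqrt L)$ is bounded away from $0$ for large $n$, uniformly in the initial state.

The argument for (10), applied to $Z'$, now shows that any given node is offered a packet of version at least $0$ by time $3L$ with probability at least a constant $\rho>0$. Apply this to $k$ consecutive intervals by the Markov property. In stationarity, we obtain

$$\mathbb P\big(\min\{Y_i^R,Y_i^U\}>6k\ell\big)\le(1-\rho)^k+\mathbb P(V(3kL)>6k\ell)\le(1-\rho)^k+(e/4)^{3k\ell},$$

where the last step is the Chernoff bound for a Poisson variable. The claim follows, since $C_i\le\min\{Y_i^R,Y_i^U\}+K\ell$. ∎

We can now determine the steady state. Define

$$h(r)=\mathbb E[\min\{g,r\}],\qquad\alpha_1=h(1),\qquad\alpha_2=h(\infty)=\mathbb E[g].$$

**Theorem 1.** *Assume (A1), (A2) and $\alpha\notin\{\alpha_1,\alpha_2\}$. Then $Y_i^R/\ell\to r$ and $Y_i^U/\ell\to u$ in probability, uniformly in $i$, and*

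$$\max_i\Big|\frac{c_i}\ell-\min\{r,u+g_i\}\Big|\to0, \tag{18}$$

*where $r$ and $u$ are as follows.*

1. *(Reliable regime.) If $\alpha<\alpha_1$, then $r=1$ and $u=\infty$. Further, $F\to0$ and $x/\ell\to1$.*

2. *(Polarized regime.) If $\alpha_1<\alpha<\alpha_2$, then $r>1$ and $u\in(0,r)$ are the unique solutions of*
$$\mathbb E[\min\{g,r\}]=\alpha,\qquad\mathbb E[\min\{r,u+g\}]=1. \tag{19}$$
*With $\Delta=r-u$,*
$$0<\mathbb P(g<\Delta)\le\liminf F\le\limsup F\le\mathbb P(g\le\Delta)<1. \tag{20}$$
*If $\mathbb P(g=\Delta)=0$, then $F\to\mathbb P(g<\Delta)$ and $x/\ell\to1-\mathbb E[g\,\mathbb 1_{\{g<\Delta\}}]$.*

3. *(Unreliable regime.) If $\alpha>\alpha_2$, then $r=\infty$ and $u=1-\alpha$. Further, $F\to1$ and $x/\ell\to1-\alpha$.*

**Proof:** Write $r^\pm=a_R^\pm$ and $u^\pm=a_U^\pm$. The function $\Phi_\sigma$ is continuous in its first argument on $[0,\infty]$. Proposition 3 therefore gives

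$$\Phi_R(r^+,u^-)\le1,\qquad\Phi_U(u^+,r^-)\le1-\alpha, \tag{21}$$

and Proposition 2 gives

$$\Phi_R(r^-,u^+)\ge1\ \text{ if }r^-<\infty,\qquad\Phi_U(u^-,r^+)\ge1-\alpha\ \text{ if }u^-<\infty. \tag{22}$$

Since $\Phi_\sigma(a,b)\le a$, we always have $r^-\ge1$ and $u^-\ge1-\alpha$.

For $a,b\in[0,\infty]$, the cases $a\le g$ and $a>g$ show that

$$\min\{a,b+g\}=\min\{b,(a-g)^+\}+\min\{g,a\}.$$

Taking expectations,

$$\Phi_R(a,b)=\Phi_U(b,a)+h(a). \tag{23}$$

The difference of the two exponents thus does not involve the age of the unreliable packets. Combining (21)–(23) with $\Phi_\sigma(a,\infty)=a$, we get

$$u^-<\infty\ \Rightarrow\ h(r^+)\le\alpha,\qquad\quad u^-=\infty\ \Rightarrow\ r^+\le1, \tag{24}$$

$$r^-<\infty\ \Rightarrow\ h(r^-)\ge\alpha,\qquad\quad r^-=\infty\ \Rightarrow\ u^+\le1-\alpha. \tag{25}$$

*Case $\alpha<\alpha_1$:* Here $h(r^+)\ge h(1)>\alpha$. By (24), $u^-=\infty$ and $r^-=r^+=1$.

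*Case $\alpha>\alpha_2$:* Here $h(r^-)<\alpha$. By (25), $r^-=\infty$ and $u^-=u^+=1-\alpha$.

*Case $\alpha_1<\alpha<\alpha_2$:* The function $h$ is continuous, and it increases strictly as long as it is below $\alpha_2$. So $h(r)=\alpha$ has a unique solution, and $r>1$. By (25), $r^-\ge r$, whether or not $r^-$ is finite. Then $r^+>1$, so (24) forces $u^-<\infty$ and $r^+\le r$. Hence $r^-=r^+=r$.

Now (21)–(23) give $\Phi_R(r,u^+)\le1\le\Phi_R(r,u^-)$. On $[0,\infty)$, the function $\Phi_R(r,\cdot)$ is continuous, concave and non-decreasing. It equals $\alpha<1$ at $0$, and it equals $r>1$ from $r$ onward. It therefore takes the value $1$ at exactly one point $u\in(0,r)$, and $u^+\le u\le u^-$. Hence $u^-=u^+=u$.

This proves the convergence in probability in all three cases. Equation (18) follows from (3) and Proposition 4. In the first and third regimes, (3) gives $s_i\to0$ and $s_i\to1$, respectively, uniformly in $i$. The limits of $x/\ell$ then follow from $x_i=c_i-G_is_i$.

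In the polarized regime, fix $\varepsilon>0$. By (3), $s_i\to1$ uniformly over nodes with $g_i\le\Delta-\varepsilon$, and $s_i\to0$ uniformly over nodes with $g_i\ge\Delta+\varepsilon$. Letting $\varepsilon\downarrow0$ gives the inner inequalities of (20). We have $\mathbb P(g<\Delta)>0$ because $\mathbb E[\min\{r,u+g\}]=1<r$. We have $\mathbb P(g>\Delta)\ge\mathbb P(g>r)>0$ because $h(r)<\mathbb E[g]$.

Finally, $c/\ell\to1$ by (18) and (19). If $g$ has no atom at $\Delta$, then $\frac1n\sum_ig_is_i\to\mathbb E[g\,\mathbb 1_{\{g<\Delta\}}]$, which gives the limit of $x/\ell$. ∎

The ages in Theorem 1 depend on the whole distribution of the gaps. The average cost does not.

**Theorem 2 (Mean-gap law).** *Assume (A1), (A2) and $\alpha\ne\mathbb E[g]$. Then*

$$\frac c\ell\to\min\{1,\;1-\alpha+\mathbb E[g]\}. \tag{26}$$

**Proof:** If $\alpha\ne\alpha_1$, averaging (18) gives $c/\ell\to\mathbb E[\min\{r,u+g\}]$. This equals $1$ in the reliable regime and, by (19), in the polarized regime. It equals $1-\alpha+\mathbb E[g]$ in the unreliable regime. These values agree with (26).

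It remains to treat $\alpha=\alpha_1<\alpha_2$. Here $h(r)>\alpha$ for every $r>1$, so both alternatives in (24) give $r^-=r^+=1$. Moreover, $\Phi_R(1,u^-)=1$. This is immediate if $u^-=\infty$, and follows from (22) and (23) otherwise. By (3) and Proposition 4,

$$\min\{1,u^-+g_i\}-o(1)\le\frac{c_i}\ell\le1+o(1)$$

uniformly in $i$. Averaging over $i$ gives $c/\ell\to1$. ∎

With a common gap, the average age increases with the gap [1, Lemma 2]. With unequal gaps this can fail, even if every node raises its gap by the same amount.

**Corollary 1.** *For $\alpha=1/2$, there are gaps satisfying (A2) such that adding $\lfloor\ell/5\rfloor$ to every gap strictly decreases both $F$ and $x$ for all large $n$.*

**Proof:** Let $g$ take the values $0$, $1$ and $4$ with probabilities $0.7$, $0.05$ and $0.25$. Then $\alpha_1=0.3$ and $\alpha_2=1.05$, and (19) gives $r=9/5$ and $u=2/3$. Thus $\Delta=17/15$, $F\to0.75$ and $x/\ell\to0.95$.

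After the increase, the values are $0.2$, $1.2$ and $4.2$. Then $\alpha_1=0.44$ and $\alpha_2=1.25$, and (19) gives $r=6/5$ and $u=5/7$. Thus $\Delta=17/35$, $F\to0.70$ and $x/\ell\to0.86$. ∎

In this example, the nodes with small gaps carry reliable packets for longer before abandoning them. This speeds up delivery to the nodes that depend on those packets.

The polarized regime requires $\alpha_1<\min\{1,\alpha_2\}$, that is, both $\mathbb P(g<1)>0$ and $\mathbb P(g>1)>0$. It is therefore absent for a common gap. Within this regime, $r=h^{-1}(\alpha)$ increases with $\alpha$, so a faster unreliable source makes the holders of reliable packets staler.

This loss can be arbitrarily large. If $g=1/p$ with probability $p<\alpha$, and $g=0$ otherwise, then $r=\alpha/p$. By Theorem 2, for $\alpha<\mathbb E[g]$ the gains and losses in cost that the unreliable source causes across the network cancel to leading order.

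When $g\le1$, the thresholds $\alpha_1$ and $\alpha_2$ coincide, and the mean gap decides which source prevails. It can overrule a large majority. Suppose that $90\%$ of the nodes have $g=0.5$, the rest have $g=0$, and $\alpha=0.48$. The majority would rather have reliable packets of age $\ell$ than unreliable packets of age $0.52\ell$. Nevertheless $F\to1$, because $\mathbb E[g]=0.45<\alpha$.

If only source $\sigma$ is present, the proofs of Propositions 2 and 3 apply with $Y_i^{\bar\sigma}=\infty$ and give $Y_i^\sigma/\ell\to\theta_\sigma$. For $\sigma=R$, Proposition 4 gives convergence in mean as well. Consequently, if every node stored one packet of each type and sent both in every transmission, $c/\ell$ would tend to

$$\mathbb E[\min\{1,\;1-\alpha+g\}]. \tag{27}$$

Comparing (26) with (27), the effect of keeping only the preferred packet is to exchange the expectation and the minimum.

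Our results concern the leading order in fully-connected networks. We leave open the critical value $\alpha=\mathbb E[g]$, at which (21) and (22) do not determine the ages. At $\alpha=\alpha_1<\alpha_2$, we make no claim about $F$ or $x$.

## IV. Numerical Results

We evaluate the limits for a network in which $80\%$ of the nodes have gap $0$ and $20\%$ have gap $\lfloor4\ell\rfloor$. The entries below are exact values of the limiting formulas, not simulation results. Here $\alpha_1=0.2$ and $\alpha_2=0.8$. In the polarized regime, (19) gives $r=5\alpha$ and $u=1.25(1-\alpha)$.

| $\alpha$ | Regime | $r$ | $u$ | $F$ | $x/\ell$ | $c/\ell$ | Two-packet cost (27) |
|---|---|---|---|---|---|---|---|
| 0.10 | reliable | 1 | $\infty$ | 0 | 1 | 1 | 0.92 |
| 0.40 | polarized | 2 | 0.75 | 0.8 | 1 | 1 | 0.68 |
| 0.60 | polarized | 3 | 0.5 | 0.8 | 1 | 1 | 0.52 |
| 0.76 | polarized | 3.8 | 0.3 | 0.8 | 1 | 1 | 0.392 |
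| 0.90 | unreliable | $\infty$ | 0.1 | 1 | 0.1 | 0.9 | 0.28 |

As $\alpha$ rises from $0.2$ to $0.8$, the age of the majority falls from $\ell$ to $0.25\ell$ and that of the minority rises from $\ell$ to $4\ell$. The average age stays at $\ell$, so it shows no sign of this change. When $\alpha$ passes $0.8$, the minority abandons the reliable source, and the average age drops abruptly from $\ell$ to $0.2\ell$.
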